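# Lower Bounds For Limited Memory Matrix Approximation With Arbitrary Storage Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited memory quasi-Newton methods represent an $n\times n$ Hessian as a multiple of the identity plus a matrix of rank $m$, using about $nm$ numbers. Berglund and Johansson found the nearest matrix of this form in five dissimilarity measures. We ask how much can be gained by spending the memory on any other representation. We fix an arbitrary spectrum, take the worst case over the eigenvectors, and allow any encoding by $N\ge n$ bits or continuously chosen real numbers. For continuous encodings and $n>(m+1)(2m+3)$, nothing can be gained in the $l^2$ norm or in the preconditioned condition number. In the Frobenius norm and the symmetrized Stein loss, no encoding is more accurate than rank $CN/n$, with $C$ an absolute constant. In every unitarily invariant norm, no encoding improves on rank $M$ by more than a factor $1-o(1)$ when $N/n\ll M\ll n$. The Stein and inverse Stein losses behave differently. For a spectrum with condition number $\kappa$, rank $C\min\{(N/n)\log(e\kappa),\sqrt N\}$ matches every encoding. An example shows that this order is necessary against continuous encodings when $N\le n^2$ and $\kappa\ge 1100\,n^2/N$.

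## 1 Introduction

In large-scale optimization there is rarely room to store a Hessian. A method that uses curvature must keep a compressed description of it, and the designer of the method must decide what that description looks like. Since the introduction of L-BFGS [2] and its compact representations [3], the usual choice has been a scaled identity plus a symmetric matrix of rank at most $m$. We denote the set of these low-rank plus shift matrices by $\mathcal L_{m,n}$.

Berglund and Johansson [1] showed how to use this structure optimally. They computed the nearest element of $\mathcal L_{m,n}$ to a given matrix in the $l^2$ norm, the Frobenius norm and three versions of the Stein loss, and based new quasi-Newton methods on the solutions. In each case, $n-m$ consecutive eigenvalues are replaced by a suitable mean. A smaller error at the same memory cost can therefore only come from leaving $\mathcal L_{m,n}$. There are many candidates, including sparse factors, hierarchical matrices, Kronecker products and learned encodings.

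Related optimality results also fix the structure beforehand. This is true of Mirsky's theorem on low-rank approximation [4], of the recent treatments of matrix nearness by Noferini and Poloni [5] and Wang [6], and of the low-rank preconditioners of Bock and Andersen [7].

Comparisons with all representations at once belong to approximation theory. DeVore, Howard and Micchelli [8] studied approximation with continuously selected parameters. They used the Borsuk–Ulam theorem to bound the error from below for classes that contain a ball of high dimension. For descriptions by bits, Szarek [9] estimated the covering numbers of Grassmannians and other homogeneous spaces, and Hinrichs, Prochno and Vybíral [10] found the entropy numbers of Schatten class embeddings.

These results are the closest to ours, but they do not answer the question. The matrices with a given spectrum contain no line segment, let alone a ball. The entropy estimates determine errors up to constant factors, and for a slowly varying spectrum such a factor can exceed the entire difference between rank $0$ and rank $n/2$. To compare memory requirements, we need bounds that hold for each spectrum and lose little or nothing in the error.

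The first part of this paper proves such bounds, for the worst case over the eigenvectors. We show that every encoding has one output that must serve a family of matrices whose eigenvectors are spread almost uniformly. This step uses Gromov's waist inequality [11, 12] for continuous encodings and Talagrand's transportation inequality [13] for bits. It gives an asymptotic bound for every unitarily invariant norm, and bounds with no loss in the error for the Frobenius norm and the Stein losses. We then construct a sphere of isospectral matrices on which antipodal points are far apart. It shows that the $l^2$ approximation of [1] is exactly optimal among continuous encodings of the same size, provided that $n>(m+1)(2m+3)$.

The second part shows where improvement is possible. For sufficiently ill-conditioned spectra, a principal block with about $2M^2$ distinct entries can have smaller Stein loss than every matrix in $\mathcal L_{M,n}$, whatever the eigenvectors are. Above an explicit condition number, block formats match our lower bound up to a constant factor in the rank.

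## 2 Nearest matrix problems with a storage constraint

We first define the representations under consideration. We then prove three lower bounds, which become more precise as the class of dissimilarity measures becomes narrower.

### 2.1 Storage formats

Fix $\lambda_1\le\dots\le\lambda_n$ and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For an orthogonal matrix $Q\in O(n)$ with columns $q_i$, put $A_Q=Q\Lambda Q^T$.

A *format of size $N$* consists of an encoder $E$ and a decoder $D$. It is one of two types.

- In a *continuous format*, $E:O(n)\to\mathbb R^N$ is continuous.
- In a *binary format*, $E:O(n)\to\{0,1\}^N$ is arbitrary.

The decoder is an arbitrary map from codes to symmetric matrices. For a dissimilarity measure $d$, the *error* of the format is
$$\mathcal E=\sup_{Q\in O(n)} d\big(D(E(Q)),A_Q\big).$$
Both maps may depend on the spectrum, and their computational cost is unrestricted. The encoder is given the eigenvectors, so encoders that only see $A_Q$ are included. Some restriction such as continuity is needed for real codes, since the digits of one real number could otherwise hold the entire matrix.

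All measures $d$ below are continuous. When $d$ is only defined for positive definite matrices, we assume that $\lambda_1>0$ and that all approximations are positive definite, and we write $\kappa=\lambda_n/\lambda_1$.

We compare $\mathcal E$ with
$$\Delta(M)=\min_{X\in\mathcal L_{M,n}}d(X,\Lambda).$$
For an index set $S$ with $|S|=n-M$, let $\Lambda_{S,\alpha}\in\mathcal L_{M,n}$ be obtained from $\Lambda$ by replacing $\lambda_i$ with $\alpha$ for every $i\in S$. For unitarily invariant norms and the three Stein losses, the minimum is attained by a matrix of this kind [1, Section 2], and $\Delta(M)=0$ for $M\ge n-1$. The matrix $Q\Lambda_{S,\alpha}Q^T$ is determined by the $M$ columns $q_i$ with $i\notin S$. Hence $\Delta(M)$ is the error of a continuous format of size $nM$.

The following lemma rests on the results in Section A.2 of the appendix.

**Lemma 1.** *Let $N\ge n$ and $t=140N/n$. Every format of size $N$ has an output $X$, with orthonormal eigenvectors $w_j$ and eigenvalues $x_1\le\dots\le x_n$, for which the following holds. There is a random $Q\in O(n)$ such that $d(X,A_Q)\le\mathcal E$ almost surely, and the doubly stochastic matrix $P_{ij}=\mathbb E\,(q_i^Tw_j)^2$ satisfies*
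$$\sum_{i,j}\big(\sqrt{P_{ij}}-n^{-1/2}\big)^2\le t.\tag{1}$$

*Proof.* The left side of (1) is at most $2n$ for every doubly stochastic matrix. If $t\ge2n$, any fixed $Q$ and its output will do. We may thus assume that $70N<n^2$. Then $n>70$ and $N<\nu:=n(n-1)/2$.

Let $g$ be a standard Gaussian vector in $\mathbb R^\nu$, let $T:\mathbb R^\nu\to O(n)$ be the map in Lemma 3, and put $\ell^2=16/(n-2)$. For a continuous format, let $L$ be the fiber of $E\circ T$ given by Theorem 6. For a binary format, the closures of the at most $2^N$ fibers cover $\mathbb R^\nu$. We then let $L$ be one of these closures with Gaussian measure at least $2^{-N}$, and apply Theorem 7. In both cases $L$ is closed and
$$\mathbb E\operatorname{dist}(g,L)^2\le2N.$$

Let $X$ be the output belonging to the chosen fiber. Let $g'$ be a measurably chosen nearest point to $g$ in $L$, and set $Q=T(g')$. By continuity, $d(X,A_Q)\le\mathcal E$.

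Put $P^0_{ij}=\mathbb E\,(w_j^TT(g)e_i)^2$. The triangle inequality in $L^2$, applied to each entry, gives
$$\sum_{i,j}\Big(\sqrt{P_{ij}}-\sqrt{P^0_{ij}}\Big)^2\le\mathbb E\|T(g')-T(g)\|_F^2\le2N\ell^2 .$$
By Lemma 3, $\sum_{i,j}(\sqrt{P^0_{ij}}-n^{-1/2})^2\le2n\ell^2$. The left side of (1) is therefore at most $4(N+n)\ell^2\le128N/(n-2)\le t$. ∎

In the next two subsections, we use the objects from Lemma 1 and write
$$\delta_{ij}=\sqrt{P_{ij}}-n^{-1/2},\qquad h_i=\sum_j\delta_{ij}^2 .$$
They satisfy
$$\sum_ih_i\le t,\qquad P_{ij}\le2\delta_{ij}^2+\frac2n,\qquad\sum_j\Big|P_{ij}-\frac1n\Big|\le2\sqrt{h_i},\tag{2}$$
where the last bound follows from the Cauchy–Schwarz inequality.

### 2.2 Unitarily invariant norms

**Theorem 1.** *Let $d(X,A)=\|X-A\|$ for a unitarily invariant norm, and let $N\ge n$ and $1\le M\le n$. For every spectrum, every continuous or binary format of size $N$ satisfies*
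$$\mathcal E\ge\left(1-60\sqrt{\frac N{nM}}-16\sqrt{\frac Mn}\right)\Delta(M).$$

*Proof.* We may assume that the factor in parentheses is positive. Put $\eta=t/M$ and $k=\lceil\sqrt{nM}\rceil$. Then
$$5\sqrt\eta\le60\sqrt{N/(nM)}<1,\qquad M\le k\le2\sqrt{nM}<n/8.$$
Write $\Phi(a)=\|\operatorname{diag}(a)\|$, and let $\mathbf 1_k$ be a vector with $k$ ones and $n-k$ zeros. The properties of $\Phi$ that we use are listed in Theorem 5.

Let $G$ consist of $n-M$ indices with the smallest values of $h_i$, so that $h_i\le\eta$ on $G$. Let $J=\{2k+1,\dots,n-2k\}$, let $\alpha$ be the mean of $x_j$ over $J$, and put $\omega=\max_{j\in J}|x_j-\alpha|$. Define $a_i=\lambda_i-\alpha$ on $G$ and $a_i=0$ elsewhere. Then
$$\Phi(a)=\|\Lambda-\Lambda_{G,\alpha}\|\ge\Delta(M),$$
so we may assume that $\mathcal E\le\Phi(a)$.

We first bound $\omega$. The inequality $|x_j-\alpha|\ge\omega$ holds for all of the first $2k$ indices or for all of the last $2k$ indices. At least $2k-M\ge k$ of these belong to $G$. Since Mirsky's inequality gives $\Phi(x-\lambda)\le\mathcal E$, we have
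$$\omega\,\Phi(\mathbf 1_k)\le\Phi(x-\lambda)+\Phi(a)\le2\Phi(a).\tag{3}$$

Let $\Pi$ be the orthogonal projector onto the span of $w_j$, $j\in J$. Let $y$ be the expected diagonal of $Q^T\Pi(A_Q-X)Q$. By convexity, $\Phi(y)\le\mathcal E$. Its entries are
$$y_i=\sum_{j\in J}P_{ij}(\lambda_i-x_j)=r_i(\lambda_i-\alpha)-z_i,$$
where
$$r_i=\sum_{j\in J}P_{ij},\qquad z_i=\sum_{j\in J}\Big(P_{ij}-\frac1n\Big)(x_j-\alpha).$$
By (2), $r_i\ge1-2\eta-8k/n$ on $G$, and $|z_i|\le2\omega\sqrt{h_i}$.

On $G$, the numbers $|z_i|$ are thus at most $2\omega\sqrt\eta$, and their sum is at most $2\omega\sqrt{nt}\le2\omega\sqrt\eta\,k$. They are therefore weakly majorized by $2\omega\sqrt\eta\,\mathbf 1_k$. Restricting $y$ to $G$ and using (3) gives
$$\mathcal E\ge\big(1-2\eta-8k/n-4\sqrt\eta\big)\Phi(a).$$
The claim follows since $2\eta\le\sqrt\eta$ and $8k/n\le16\sqrt{M/n}$. ∎

In particular, for $1\le m\ll M\ll n$, no format of size $nm$ improves on $\mathcal L_{M,n}$ by more than a factor $1-o(1)$. This is uniform over spectra and norms. Section 3.2 shows that for general norms the factor cannot be replaced by $1$.

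### 2.3 The Frobenius norm and the Stein losses

Four of the five measures in [1] can be written as
$$d(X,A_Q)=\sum_{i,j}(q_i^Tw_j)^2\,c(\lambda_i,x_j)\tag{4}$$
with a nonnegative function $c$; see [14]. With $\phi(s)=s-1-\log s$, they are as follows.

| Measure | $d(X,A)$ | $c(\lambda,x)$ |
|---|---|---|
| Frobenius norm (squared) | $\operatorname{tr}\big((X-A)^2\big)$ | $(\lambda-x)^2$ |
| Symmetrized Stein loss | $\operatorname{tr}(X^{-1}A)+\operatorname{tr}(XA^{-1})-2n$ | $\lambda/x+x/\lambda-2$ |
| Stein loss | $\operatorname{tr}(X^{-1}A)-\log\det(X^{-1}A)-n$ | $\phi(\lambda/x)$ |
| Inverse Stein loss | $\operatorname{tr}(XA^{-1})-\log\det(XA^{-1})-n$ | $\phi(x/\lambda)$ |

If all entries of $P$ were $1/n$, the decoder could do no better than to use one common value for all $x_j$. The next lemma shows that the gain from adapting $x_j$ to column $j$ of $P$ is of second order in the deviations $\delta_{ij}$. In this subsection, vector norms are Euclidean and products of vectors are entrywise.

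**Lemma 2.** *Let $G\subset\{1,\dots,n\}$ be nonempty, let $\mu_i\in[\lambda_1,\lambda_n]$ for $i\in G$, and let $\alpha$ minimize $\sum_{i\in G}c(\mu_i,\alpha)$. Let $u\in\mathbb R^G$ satisfy $\|u\|\ge1/2$, and put $\delta_i=u_i-n^{-1/2}$. Then, for every $x$ in the domain of $c$,*
$$\sum_{i\in G}u_i^2\,c(\mu_i,x)\ge\sum_{i\in G}(u_i^2-K\delta_i^2)\,c(\mu_i,\alpha)$$
*holds with*

1. *$K=9$ for the Frobenius norm;*
2. *$K=25$ for the symmetrized Stein loss;*
3. *$K=100\log(e\kappa)$ for the Stein loss;*
4. *$K=75$ for the Stein loss, provided that $\sum_{i\in G} u_i^2\mu_i\ge\alpha\|u\|^2/4$.*

*Proof.* Let $v=u-\delta$. This is a constant vector with $\|v\|\le1$. Put
$$\Gamma=\sum_iu_i^2c(\mu_i,\alpha)-\min_x\sum_iu_i^2c(\mu_i,x),\qquad\rho=\Big(\sum_i\delta_i^2c(\mu_i,\alpha)\Big)^{1/2}.$$
We must show that $\Gamma\le K\rho^2$.

*Case 1.* Here $\sum_i(\mu_i-\alpha)=0$, so
$$\|u\|\sqrt\Gamma=\Big|\sum_i(u_i^2-v_i^2)(\mu_i-\alpha)\Big|\le\rho\|u+v\|\le3\rho\|u\|.$$

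*Case 2.* Put $a_i=\sqrt{\mu_i/\alpha}$, $b_i=1/a_i$ and $\sigma=\|ua\|+\|ub\|$. Then $c(\mu_i,\alpha)=(a_i-b_i)^2$ and $\Gamma=(\|ua\|-\|ub\|)^2$. The choice of $\alpha$ gives $\sum_i(a_i^2-b_i^2)=0$, so
$$\sigma\sqrt\Gamma=\Big|\sum_i(u_i^2-v_i^2)(a_i^2-b_i^2)\Big|\le\rho\,\|(u+v)(a+b)\|.$$
Since $2\le a_i+b_i\le2+|a_i-b_i|$, we have $1\le\|u(a+b)\|\le\sigma$ and
$$\|v(a+b)\|\le2+\|v(a-b)\|\le2+\sigma+\rho.$$
Thus $\sigma\sqrt\Gamma\le\rho(4\sigma+\rho)$. If $\rho\le\sigma$, this gives $\sqrt\Gamma\le5\rho$. Otherwise $\sqrt\Gamma\le\sigma<\rho$.

*Cases 3 and 4.* Put $a_i=\sqrt{\mu_i/\alpha}$ and $y=\|ua\|/\|u\|$. Now $\alpha$ is the arithmetic mean of the $\mu_i$, so $\|va\|=\|v\|$. Minimizing over $x$ gives $\Gamma=\|u\|^2\phi(y^2)$. The identity
$$\phi(s^2)=(s-1)^2+2\phi(s)\tag{5}$$
shows that $\|\delta(a-1)\|\le\rho$. Consequently,
$$\big|\|ua\|^2-\|u\|^2\big|=\Big|\sum_i(u_i^2-v_i^2)(a_i^2-1)\Big|\le\rho\,(\|ua\|+\|u\|+2).$$
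Dividing by $\|ua\|+\|u\|\ge1/2$ gives $\|u\|\,|y-1|\le5\rho$.

The function $(s-1)^2-\phi(s)$ has derivative $(s-1)(2-1/s)$ and vanishes at $1$, so it is nonnegative for $s\ge1/2$. If $y\ge1/2$, which is the hypothesis of Case 4, then (5) gives $\phi(y^2)\le3(y-1)^2$, and hence $\Gamma\le75\rho^2$.

If $y<1/2$, we use $y^2\ge1/\kappa$ to get $\phi(y^2)\le\log\kappa\le4(y-1)^2\log\kappa$. Hence $\Gamma\le100\rho^2\log\kappa$. The two bounds together prove Case 3. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every spectrum and every continuous or binary format of size $N\ge n$, the inequality $\mathcal E\ge\Delta(M)$ holds*

*(a) in the Frobenius norm and the symmetrized Stein loss, for all integers $M\ge CN/n$;*

*(b) in the Stein loss and the inverse Stein loss, for all integers*
$$M\ge C\min\Big\{\frac Nn\log(e\kappa),\ \sqrt N\Big\}.$$

*Proof.* Inverting both matrices turns the inverse Stein loss into the Stein loss. It preserves $\kappa$ and membership in $\mathcal L_{M,n}$, so the inverse Stein loss needs no separate treatment.

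We run one argument for each case of Lemma 2, with the corresponding value of $K$. In Cases 1–3, put $p=0$ and $\zeta=1/16$. In Case 4, put $p=\lceil\sqrt{nt}\rceil$ and $\zeta=p/(16n)$. Define
$$M_0=2Kt+2t/\zeta+p.$$
We claim that $\mathcal E\ge\Delta(M)$ for every integer $M\ge4M_0$. This is trivial for $M\ge n$, so assume that $M<n$, and hence that $M_0<n/4$.

*Removing rows and columns.* Let
$$G=\Big\{i:h_i\le\frac1{2K}\Big\},\qquad B=\Big\{j:\sum_i\delta_{ij}^2>\zeta\Big\}.$$
By (1), $n-|G|\le2Kt<n/4$ and $|B|\le t/\zeta<n/8$. For $j\notin B$, consider $u=(\sqrt{P_{ij}})_{i\in G}$. The constant vector $v=(n^{-1/2})_{i\in G}$ has norm at least $3/4$, and $\|u-v\|\le\sqrt\zeta\le1/4$. Thus $1/2\le\|u\|\le1$.

*Truncating the spectrum.* In Cases 1–3, put $\mu_i=\lambda_i$ and $\tilde x_j=x_j$. In Case 4, let $\tau$ be the $p$-th largest of the numbers $\lambda_i$, $i\in G$, and put
$$\mu_i=\min(\lambda_i,\tau),\qquad\tilde x_j=\min(x_j,\tau).$$
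The ratio $\mu_i/\tilde x_j$ then lies between $1$ and $\lambda_i/x_j$. Hence $c(\mu_i,\tilde x_j)\le c(\lambda_i,x_j)$ in all cases.

Let $\alpha$ be as in Lemma 2. In Case 4 we have $\alpha\ge p\tau/n$, so the numbers $a_i=\sqrt{\mu_i/\alpha}$ are at most $\sqrt{n/p}$. For $j\notin B$, it follows that
$$\|ua\|\ge\|va\|-\sqrt{\zeta n/p}=\|v\|-\tfrac14\ge\tfrac12\ge\tfrac12\|u\|.$$
This is the additional hypothesis of Case 4.

*Summing over the columns.* For $j\notin B$, Lemma 2 gives
$$\sum_{i\in G}P_{ij}\,c(\lambda_i,x_j)\ge\sum_{i\in G}(P_{ij}-K\delta_{ij}^2)\,c(\mu_i,\alpha).$$
For $j\in B$, the same inequality holds after subtracting $2/n$ from each coefficient on the right, since these coefficients are then nonpositive by (2). Taking expectations in (4) and summing over $j$ yields
$$\mathcal E\ge\sum_{i\in G}\Big(1-Kh_i-\frac{2|B|}n\Big)c(\mu_i,\alpha).$$

All coefficients in this sum lie in $[0,1]$. Let $\pi_i$ be the $i$-th coefficient if $i\in G$ and $\mu_i=\lambda_i$, and let $\pi_i=0$ otherwise. Outside $G$ we have $1<2Kh_i$, and at most $p$ eigenvalues in $G$ were truncated. Therefore
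$$\sum_{i=1}^n(1-\pi_i)\le2Kt+2|B|+p\le M.$$
It follows that $\mathcal E\ge\sum_i\pi_ic(\lambda_i,\alpha)$ is at least the sum of the $n-M$ smallest numbers $c(\lambda_i,\alpha)$. That sum equals $d(\Lambda_{S,\alpha},\Lambda)$ for some $S$, so it is at least $\Delta(M)$. This proves the claim.

In Cases 1–3, $M_0=(2K+32)t$. This gives (a) and the first term in (b). In Case 4,
$$M_0\le150t+33\sqrt{140N}+1,$$
which is at most a constant times $\sqrt N$ when $N\le n^2$. When $N>n^2$, every $M\ge\sqrt N$ has $\Delta(M)=0$. This gives the second term in (b). ∎

For continuous formats, the order $N/n$ in (a) cannot be lowered, since $N$ numbers hold $\lfloor N/n\rfloor$ eigenvectors. We return to the sharpness of (b) in Section 3.

### 2.4 The $l^2$ norm and the condition number

In the $l^2$ norm we can determine the smallest error of a continuous format exactly. The same proof applies to $\operatorname{cond}(X,A)$, the ratio of the largest to the smallest eigenvalue of $X^{-1}A$, which measures the quality of $X$ as a preconditioner.

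**Theorem 3.** *Let $m\ge0$ and $N<(m+1)(n-2m-2)$. For every spectrum, every continuous format of size $N$ satisfies*
$$\mathcal E\ge\min_{1\le l\le m+1}\frac{\lambda_{l+n-m-1}-\lambda_l}2\qquad\text{for }d(X,A)=\|X-A\|_2,$$
*and, if $\lambda_1>0$,*
$$\mathcal E\ge\min_{1\le l\le m+1}\frac{\lambda_{l+n-m-1}}{\lambda_l}\qquad\text{for }d(X,A)=\operatorname{cond}(X,A).$$
*If also $N\ge nm$, each bound is attained by a continuous format with outputs in $\mathcal L_{m,n}$.*

*Proof.* Put $k=m+1$ and $r=n-2k$. For $Z\in\mathbb R^{r\times k}$ with $\|Z\|_2=1$, let
$$H=(I_k-Z^TZ)^{1/2},\qquad H'=(I_r-ZZ^T)^{1/2},$$
and define
$$Q(Z)=\begin{bmatrix}I_k/\sqrt2&0&I_k/\sqrt2\\ H/\sqrt2&-Z^T&-H/\sqrt2\\ Z/\sqrt2&H'&-Z/\sqrt2\end{bmatrix}.$$
This matrix is built from the classical Halmos dilation of a contraction. It depends continuously on $Z$, and it is orthogonal because $H^2+Z^TZ=I$, $H'^2+ZZ^T=I$ and $HZ^T=Z^TH'$.

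The admissible matrices $Z$ form the unit sphere of a normed space of dimension $kr>N$. The Borsuk–Ulam theorem states that a continuous map from such a sphere to $\mathbb R^N$ takes the same value at some pair of antipodal points. Hence there is a $Z$ for which $A_+=A_{Q(Z)}$ and $A_-=A_{Q(-Z)}$ have the same output $X$.

Since $\|Z\|_2=1$, there is a unit vector $\xi$ with $H\xi=0$. Define the unit vectors
$$v_\pm=\frac1{\sqrt2}\begin{bmatrix}\xi\\0\\\pm Z\xi\end{bmatrix}.$$
The first $k$ columns of $Q(Z)$ map $\xi$ to $v_+$, and the last $k$ columns map $\xi$ to $v_-$. For $Q(-Z)$, the roles of $v_+$ and $v_-$ are exchanged. With
$$a=\sum_{l=1}^k\xi_l^2\lambda_l,\qquad b=\sum_{l=1}^k\xi_l^2\lambda_{l+n-k},$$
we therefore have
$$v_+^TA_+v_+=v_-^TA_-v_-=a,\qquad v_-^TA_+v_-=v_+^TA_-v_+=b.$$

In the $l^2$ norm, this gives
$$2\mathcal E\ge\|A_--A_+\|_2\ge b-a\ge\min_l(\lambda_{l+n-k}-\lambda_l).$$
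For the condition number, put $s=(v_+^TXv_+)/(v_-^TXv_-)$. Comparing the generalized Rayleigh quotients at $v_+$ and $v_-$ gives
$$\operatorname{cond}(X,A_+)\ge\frac ba\,s,\qquad\operatorname{cond}(X,A_-)\ge\frac ba\,s^{-1}.$$
Hence $\mathcal E\ge b/a\ge\min_l\lambda_{l+n-k}/\lambda_l$.

To attain either bound, take a minimizing $l$, and let $S=\{l,\dots,l+n-m-1\}$ and $\alpha=(\lambda_l+\lambda_{l+n-m-1})/2$. Store the $m$ columns $q_i$ with $i\notin S$, and output $X=Q\Lambda_{S,\alpha}Q^T$. Then $\|X-A_Q\|_2=\alpha-\lambda_l$. The eigenvalues of $X^{-1}A_Q$ are $\lambda_i/\alpha$ for $i\in S$ and $1$ otherwise, so its extreme eigenvalues have ratio $\lambda_{l+n-m-1}/\lambda_l$. ∎

The first bound is the error found in [1, Theorem 3]. The storage count used there is $nm+m+1$, and it lies in the range of Theorem 3 whenever $n>(m+1)(2m+3)$. With $m=10$, for example, the $l^2$ approximation of Berglund and Johansson is optimal among all continuous formats of its size, for every spectrum, once $n\ge254$.

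## 3 Formats that improve on limited memory matrices

We now turn to examples. They show that the differences between Theorems 1, 2 and 3 are properties of the dissimilarity measures themselves.

### 3.1 A block format for the Stein losses

Partition $A$ into blocks, with leading block $A_{11}$ of order $k<n$. The *block format* stores $A_{11}$ and $\beta=\operatorname{tr}(A_{22})/(n-k)$, and outputs
$$X=\begin{bmatrix}A_{11}&0\\0&\beta I\end{bmatrix}.$$
Its encoder is linear in $A$ and has size $k(k+1)/2+1$. The output is a simplified block Jacobi preconditioner, and such preconditioners are known to minimize the Stein loss within their own structure [7, Section 3.2]. Here we compare it with $\mathcal L_{M,n}$, uniformly over the eigenvectors.

**Theorem 4.** *Let $0\le M<p\le k<n$. Suppose that $p$ eigenvalues equal $\kappa>1$ and the others equal $1$. In the Stein loss, the block format has $\mathcal E<\Delta(M)$ whenever*
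$$(k-M)\log\frac{p\kappa}{en}>p\log\kappa+\frac{nM}{p-M}.\tag{6}$$

*Proof.* Put $f(s,a)=s\log(1+a(\kappa-1)/s)$, and let $A=A_Q$. Since $\operatorname{tr}(X^{-1}A)=n$, the loss is $\log\det X-\log\det A$.

The matrix $A_{11}-I$ is positive semidefinite, with rank at most $p$ and norm at most $\kappa-1$. Thus $\det A_{11}\le\kappa^p=\det A$. Also, $\beta\le1+p(\kappa-1)/(n-k)$. Together these give
$$\mathcal E\le f(n-k,p).$$

The nearest matrix in $\mathcal L_{M,n}$ replaces $n-M$ eigenvalues by their arithmetic mean [1, Theorems 2 and 6]. If $a$ of these equal $\kappa$, then $p-M\le a\le p$ and
$$\Delta(M)=f(n-M,a)-a\log\kappa.$$
For $0<s\le n$, differentiation gives
$$0\le\partial_af(s,a)\le\frac na,\qquad\partial_sf(s,p)\ge\log\Big(1+\frac{p(\kappa-1)}s\Big)-1\ge\log\frac{p\kappa}{en}.$$
Consequently,
$$\Delta(M)\ge f(n-k,p)+(k-M)\log\frac{p\kappa}{en}-\frac{nM}{p-M}-p\log\kappa,$$
and (6) completes the proof. ∎

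For example, (6) holds for $n=10^6$, $p=1000$, $\kappa=10^{12}$, $k=3000$ and $M=30$. The block format then occupies less memory than five vectors, and for every $Q$ it is more accurate than the best approximation with thirty stored eigenvectors.

If $n>2M+2$ and $\kappa$ is large enough, (6) also holds with $p=M+1$ and $k=2M+2$. The size is then $(M+1)(2M+3)+1$, which does not depend on $n$. The next result covers the intermediate range.

**Corollary 1.** *Let $n\ge25$, $n\le N\le n^2$ and $\kappa\ge1100\,n^2/N$. For each of the Stein loss and the inverse Stein loss, there are a spectrum with condition number $\kappa$ and a continuous format of size at most $N$ such that $\mathcal E<\Delta(M)$ for all*
$$M<\min\Big\{\frac{N\log\kappa}{800\,n},\ \frac{\sqrt N}{20}\Big\}.$$
*In this range, Theorem 2(b) is therefore sharp for continuous formats, up to the value of $C$.*

*Proof.* Take $p=\lfloor\sqrt N/5\rfloor\ge\sqrt N/10$ and $k=4p<n$. The size of the block format is at most $11p^2\le N$. The hypotheses give $M\le p/2$, $p\kappa/n\ge\sqrt\kappa$ and $\log\kappa\ge7$. Hence
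$$(k-M)\log\frac{p\kappa}{en}-p\log\kappa\ge\frac{7p}2\Big(\frac{\log\kappa}2-1\Big)-p\log\kappa\ge\frac p4\log\kappa>\frac{2nM}p\ge\frac{nM}{p-M}.$$
Thus (6) holds. For the inverse Stein loss, use the reciprocal spectrum, apply the block format to $A^{-1}$, and invert its output. ∎

These are the same two measures for which the reduction theorems in [1, Section 2.3] have no counterpart.

### 3.2 A note about other norms

A similar construction shows that Theorem 2(a) does not extend to all unitarily invariant norms. Let $\|\cdot\|_*$ denote the nuclear norm.

**Proposition 1.** *Let $p=M+1\le n/2$, and suppose that $p$ eigenvalues equal $1$ and the others equal $0$. In the norm $\|Y\|_2+\|Y\|_*/n$, there is a continuous format of size $p(2p+1)$ with $\mathcal E<\Delta(M)$.*

*Proof.* Store the leading block of order $2p$. Its kernel has dimension at least $p$. Since $A_Q$ is positive semidefinite, padding these kernel vectors with zeros gives vectors in $\ker A_Q$. The decoder chooses a $p$-dimensional space of such vectors, with orthogonal projector $\Pi$, and outputs $X=(I-\Pi)/2$. Then $A_Q-X$ has $p$ singular values equal to $0$ and $n-p$ equal to $1/2$. Thus
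$$\mathcal E=\frac12+\frac{n-p}{2n}.$$

Any $n-M$ of the eigenvalues include both a $0$ and a $1$. With $s=|\alpha-1/2|$, the norm of $\Lambda-\Lambda_{S,\alpha}$ is therefore at least
$$\frac12+s+\frac{n-M}n\Big(\frac12-s\Big)\ge\frac12+\frac{n-M}{2n}>\mathcal E.\qquad∎$$

Likewise, the bound $\mathcal E\ge\Delta(m)$ in the range of Theorem 3 fails for the Frobenius norm. Take $n\ge5$, $m=0$ and $A_Q=q_nq_n^T$, and store the vector $y\in\mathbb R^2$ formed by the first two entries of $q_n$. This determines the output of the block format with $k=2$. Its squared error is
$$1-\|y\|^4-\frac{(1-\|y\|^2)^2}{n-2}\le1-\frac1{n-1},$$
whereas the nearest multiple of the identity has squared error $1-1/n$.

### 3.3 Limitations of scope

Consider a deterministic quasi-Newton method applied to $\frac12x^TA_Qx$ from a fixed starting point, for any fixed number of iterations. Suppose that its Hessian approximation is determined by $N$ stored bits, or by $N$ stored numbers that depend continuously on $A_Q$. The method then defines a format, and the corresponding lower bounds apply regardless of its update formula.

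The bounds concern the accuracy of the stored matrix. They do not bound iteration counts, and they do not assert that the repeated reductions in [1] reach the error $\Delta(m)$. The decoder has no further access to $A_Q$, which excludes polynomial preconditioners. Since the error is a worst case over the eigenvectors, prior knowledge such as a sparsity pattern can still help.

Finally, the constants in Theorems 1 and 2 are large. Our proof gives $C=28000$ for the Frobenius norm, so these two theorems should be read as statements about orders of growth. Theorem 3 has no such loss.

## 4 Conclusions and further work

We have compared the nearest limited memory matrices of [1] with all continuous and binary formats, for each spectrum and in the worst case over the eigenvectors. Against continuous formats of size $nm$, the five measures fall into three groups. In the $l^2$ norm, rank $m$ is exactly optimal once $n>(m+1)(2m+3)$. In the Frobenius norm and the symmetrized Stein loss, another format can save at most a constant factor of memory. In the Stein and inverse Stein losses, the largest possible saving has order $\min\{\log\kappa,\sqrt{n/m}\}$, provided that $1\le m\le n$ and $\kappa\ge1100\,n/m$.

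Two questions about the bounds remain open. We do not know whether the constant in Theorem 2(a) can be replaced by $1+o(1)$ when $1\ll N/n\ll n$. We also do not know whether the logarithm in Theorem 2(b) is necessary for condition numbers below the range of Corollary 1. On the algorithmic side, Theorem 4 suggests trying reductions that keep a dense principal block along with a few eigenvectors when the Stein loss is the measure of interest.

## A Appendix

### A.1 Results on unitarily invariant norms

The following standard facts are used in the proof of Theorem 1.

**Theorem 5** ([4], [15, Chapter IV]). *Let $\|\cdot\|$ be unitarily invariant, and put $\Phi(a)=\|\operatorname{diag}(a)\|$.*

1. *If $|a|$ is weakly majorized by $|b|$, then $\Phi(a)\le\Phi(b)$. The hypothesis means that, for every $k$, the $k$ largest entries of $|a|$ have no larger sum than those of $|b|$.*
2. *For every square matrix $Y$ and orthogonal projector $\Pi$, we have $\Phi(Y_{11},\dots,Y_{nn})\le\|Y\|$ and $\|\Pi Y\|\le\|Y\|$.*
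3. *(Mirsky's inequality.) If symmetric matrices $X$ and $A$ have increasingly ordered eigenvalue vectors $x$ and $\lambda$, then $\Phi(x-\lambda)\le\|X-A\|$.*

### A.2 Results on Gaussian measures

Throughout this section, $g$ is a standard Gaussian vector in $\mathbb R^\nu$.

**Theorem 6** (Gromov [11]; see [12, Theorem 1.1]). *Let $1\le N\le\nu$. Every continuous map from $\mathbb R^\nu$ to $\mathbb R^N$ has a fiber $L$ such that*
$$\mathbb P\big(\operatorname{dist}(g,L)\le r\big)\ge\mathbb P\big(g_1^2+\dots+g_N^2\le r^2\big)\quad\text{for all }r>0.$$
*In particular, $\mathbb E\operatorname{dist}(g,L)^2\le N$.*

**Theorem 7** (Talagrand [13]). *Let $\mu$ be a probability measure on $\mathbb R^\nu$ with relative entropy $\mathcal H$ with respect to the law of $g$. Then $g$ can be coupled with a vector $g'$ of law $\mu$ so that $\mathbb E\|g-g'\|^2\le2\mathcal H$. In particular, conditioning the law of $g$ on a closed set $L$ of positive measure gives*
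$$\mathbb E\operatorname{dist}(g,L)^2\le2\log\frac1{\mathbb P(g\in L)}.$$

We transfer these results to $O(n)$ with a scaled Cayley transform. The scale is estimated by Gaussian integration by parts for the resolvent, a standard technique in random matrix theory.

**Lemma 3.** *Let $n\ge3$, $\nu=n(n-1)/2$ and $\ell^2=16/(n-2)$. There is a map $T:\mathbb R^\nu\to O(n)$ that is $\ell$-Lipschitz with respect to the Frobenius norm and has the following property. For every orthonormal basis $w_1,\dots,w_n$, the numbers $P^0_{ij}=\mathbb E\,(w_j^TT(g)e_i)^2$ satisfy*
$$\sum_{i,j}\Big(\sqrt{P^0_{ij}}-n^{-1/2}\Big)^2\le2n\ell^2.$$

*Proof.* Index the entries of $g$ by pairs $i<j$. Put $F_{ij}=e_ie_j^T-e_je_i^T$ and $\Omega=\sum_{i<j}g_{ij}F_{ij}$. For $\theta>0$, define
$$R=(I+\theta\Omega)^{-1},\qquad T=2R-I.$$
Since $\Omega$ is skew-symmetric, $T$ is orthogonal, $\|R\|_2\le1$, and
$$\|R\|_F^2=\operatorname{tr}R=\sum_i\frac1{1+\theta^2\sigma_i(\Omega)^2}.$$
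The kernel of $\Omega$ has dimension at most one almost surely. As $\theta$ goes from $0$ to $\infty$, the expectation $\mathbb E\operatorname{tr}R$ therefore decreases continuously from $n$ to a limit of at most $1$. Fix $\theta$ so that $\mathbb E\operatorname{tr}R=n/2$.

We have $n-\operatorname{tr}R=\theta\operatorname{tr}(\Omega R)$ and $\partial R/\partial g_{ij}=-\theta RF_{ij}R$. Also,
$$\operatorname{tr}(F_{ij}RF_{ij}R)=R_{ij}^2+R_{ji}^2-2R_{ii}R_{jj}.$$
Integration by parts and Jensen's inequality give
$$\frac n2=-\theta^2\sum_{i<j}\mathbb E\operatorname{tr}(F_{ij}RF_{ij}R)=\theta^2\,\mathbb E\big[(\operatorname{tr}R)^2-\|R\|_F^2\big]\ge\theta^2\Big(\frac{n^2}4-\frac n2\Big).$$
Hence $\theta^2\le2/(n-2)$. By the resolvent identity,
$$\|T(g)-T(g')\|_F^2\le4\theta^2\|\Omega(g)-\Omega(g')\|_F^2=8\theta^2\|g-g'\|^2\le\ell^2\|g-g'\|^2.$$

The law of $T$ is invariant under orthogonal conjugation, and $\mathbb E\operatorname{tr}T=0$. Thus $\mathbb ET_{ii}=0$, and $\beta=\mathbb ET_{ii}^2$ does not depend on $i$. The Gaussian Poincaré inequality bounds the variance of an $\ell$-Lipschitz function by $\ell^2$. Hence $\beta\le\ell^2$, and so $|\beta-1/n|\le\ell^2$.

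Invariance under conjugation by the orthogonal matrices that fix $e_i$ gives
$$\mathbb E\,(Te_i)(Te_i)^T=\beta e_ie_i^T+\frac{1-\beta}{n-1}(I-e_ie_i^T).$$
With $z_j=(w_j^Te_i)^2$, this means that
$$P^0_{ij}-\frac1n=\frac{n\beta-1}{n-1}\Big(z_j-\frac1n\Big).$$
Since $z$ is a probability vector, $\sum_j|z_j-1/n|\le2(n-1)/n$. Therefore
$$\sum_j\Big(\sqrt{P^0_{ij}}-n^{-1/2}\Big)^2\le\sum_j\Big|P^0_{ij}-\frac1n\Big|\le2\Big|\beta-\frac1n\Big|\le2\ell^2.$$
Summing over $i$ completes the proof. ∎
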